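# Linear Contextual Bandits with Hybrid Payoff: The Memory Cost of Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed for linear contextual bandits with hybrid rewards, where $K$ arms share $d_1$ parameters and each arm has $d_2$ parameters of its own. The design matrix of this model has $d_1^2+Kd_2^2$ entries in its diagonal blocks and $Kd_1d_2$ entries in its cross blocks. Das and Sinha (2024) showed that the cross blocks are spectrally negligible under a diversity assumption. We ask what a learner loses, on general contexts, when it has no room for them. For oblivious contexts, long horizons $T$, and every budget of $S$ bits exceeding the size of the diagonal blocks by a polylogarithmic factor, we prove that the minimax regret is

$$\tilde\Theta\left(\sqrt{\Big(d_1+Kd_2+\frac{K^2d_1d_2^2}{S}\Big)\,T}\right).$$

Thus $\sqrt T$ regret survives without the cross blocks. With many arms, however, the benefit of sharing is then lost, and recovering all of it takes as much memory as storing them. The upper bound comes from a new algorithm, HyAudit, which keeps small sketches for groups of arms and exact statistics for one random group at a time.

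**Keywords:** Linear Contextual Bandits, Hybrid Payoff, Memory–Regret Trade-off

## 1 Introduction

In a linear contextual bandit, a learner repeatedly sees features for $K$ arms, plays one arm, and observes a noisy linear function of its features. The *hybrid* model, introduced for news recommendation by Li et al. (2010), splits this function in two. One part has $d_1$ parameters common to all arms, and the other has $d_2$ parameters per arm, for a total of $d:=d_1+Kd_2$. Up to logarithms, treating every parameter as arm-specific (the *disjoint* model) gives regret $\sqrt{K(d_1+d_2)T}$, whereas using the shared structure gives $\sqrt{dT}$. Sharing therefore matters when $d_1\gg d_2$.

Least-squares algorithms for this model maintain the design matrix

$$\mathbf M_t=\begin{bmatrix}\mathbf V_t&\mathbf B_{1,t}&\cdots&\mathbf B_{K,t}\\ \mathbf B_{1,t}^\top&\mathbf W_{1,t}&&\\ \vdots&&\ddots&\\ \mathbf B_{K,t}^\top&&&\mathbf W_{K,t}\end{bmatrix}.$$

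The *cross block* $\mathbf B_{i,t}\in\mathbb R^{d_1\times d_2}$ records how the shared and arm-specific features of arm $i$ have varied together. When $d_2\ll d_1\ll Kd_2$, the cross blocks make up almost all of the storage.

The analysis of Das and Sinha (2024) rests on showing that, under their diversity assumption, $\mathbf M_t$ is eventually within a factor of two of its block-diagonal part. This suggests a question: can a learner do without the memory that the cross blocks occupy? We answer it for arbitrary oblivious contexts.

### 1.1 Our Contributions

1. We give an algorithm, HyAudit, with a parameter $b\in[K]$. It uses $\tilde O(d_1^2+bKd_2^2)$ bits and has regret $\tilde O(\sqrt{(d_1/b+d_2)KT})$, with no distributional or spectral assumption (Theorem 1).

2. We prove that, for long horizons, every learner with $S\ge Kd_2$ bits has worst-case regret $\Omega(\sqrt{(d+K^2d_1d_2^2/S)T})$. This holds even with unlimited computation and free randomness (Theorem 2).

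3. These bounds match up to logarithms at every budget from the size of the diagonal blocks upward (Corollary 3). For $d_2\le d_1\le\sqrt K d_2$, they give the following values, with logarithms omitted.

| Memory | Minimax regret |
|---|---|
| $Kd_2^2$ (diagonal blocks) | $\sqrt{Kd_1T}$ (the disjoint rate) |
| $Kd_2^2\le S\le Kd_1d_2$ | $Kd_2\sqrt{d_1T/S}$ |
| $Kd_1d_2$ or more (cross blocks) | $\sqrt{Kd_2T}$ (the unconstrained rate) |

### 1.2 Additional Remarks on Contributions

**What the memory is for.** Take $d_2=1$ and $d_1=\sqrt K$. All parameters, and the full covariance matrix of the shared features, fit in $\tilde O(K)$ bits. Yet the best regret with that memory is $\tilde\Theta(K^{3/4}\sqrt T)$, and regret $\tilde O(\sqrt{KT})$ requires $\tilde\Omega(K^{3/2})$ bits. The extra memory holds the features that each arm had when its rewards were observed.

**Diversity.** Our hard instances violate the assumption of Das and Sinha, including its requirement that the played shared and arm-specific features be uncorrelated. There is no conflict with their bounds.

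**Scope.** Contexts may be any sequence fixed in advance, but may not react to the learner. We do not claim tightness below the size of the diagonal blocks, and we have not optimized logarithmic factors. Our results are theoretical, and we report no experiments.

### 1.3 Related Work

The closest work is that of Li et al. (2010) and Das and Sinha (2024). Their hybrid algorithms store every cross block, and their disjoint algorithm stores $K(d_1+d_2)^2$ numbers. With unrestricted memory and oblivious contexts, layered elimination attains regret $\tilde O(\sqrt{dT})$ (Auer, 2002; Chu et al., 2011; Li et al., 2019). Jin (2026) shows that adaptive contexts are polynomially harder in the shared model.

Sketching reduces the cost of general linear bandits (Yu et al., 2017; Kuzborskij et al., 2019). However, a covariance sketch of fixed size can give a vacuous bound unless the spectrum decays. Wen et al. (2024) address this by letting the sketch grow, in the worst case to full size. For arbitrary contexts and memory well below that of the cross blocks, the best earlier guarantee we know grows as $T^{3/4}$. It comes from SquareCB with online gradient descent (Foster and Rakhlin, 2020).

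Memory lower bounds are known for sparse regression (Steinhardt and Duchi, 2015), for dense regression with subquadratic memory (Dagan et al., 2019; Sharan et al., 2019), and for batched multi-armed bandits (Huang et al., 2026). Our trade-off lies above the quadratic threshold, where the learner can solve any one arm's regression exactly. In spirit it is nearest to Chen et al. (2022), who construct hypothesis classes for which continual learning needs memory linear in the number of tasks.

We borrow the layers of Auer (2002) and the sample weights of Zhao et al. (2023). The lower bound uses the standard information argument for the index problem (see Kremer et al., 1999). The sketch analysis combines restricted isometry for dictionaries (Rauhut et al., 2008), a determinantal sampling identity (Dereziński et al., 2020), and Maurey's empirical method (Pisier, 1981).

## 2 Problem Formulation

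**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|v\|_{\mathbf A}^2=v^\top\mathbf Av$, and $e_j$ for a standard basis vector. Logarithms are natural unless marked. Throughout, $K,T\ge2$ and $d_1,d_2\ge1$. Tildes on asymptotic notation hide powers of $\log P$, where $P:=KT(d_1+d_2)$.

**Hybrid rewards.** In round $t\in[T]$, the learner sees $(x_{i,t},z_{i,t})\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ for each $i\in[K]$. It plays $i_t$ and observes $r_t=\mu_{i_t,t}+\eta_t$, where

$$\mu_{i,t}=\langle x_{i,t},\theta^*\rangle+\langle z_{i,t},\beta_i^*\rangle .$$

Its regret is $\mathrm{Reg}(T)=\sum_t(\max_i\mu_{i,t}-\mu_{i_t,t})$.

**Assumptions.** The parameters and all features are fixed before play, and each of $\theta^*,\beta_i^*,x_{i,t},z_{i,t}$ has norm at most $1$. The noise variables are independent, centered and $1$-subgaussian, and are independent of the learner's randomness.

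**Memory.** An *$S$-bit learner* carries a state in $\{0,1\}^S$ from one round to the next. Within a round it may compute arbitrarily from this state, the round number, the current features, the reward once observed, and a read-only random string. Only the state counts as memory, as in Dagan et al. (2019). Our algorithm needs only fresh random bits and pays for those it keeps.

We write $\mathfrak R(T,S)$ for the infimum over $S$-bit learners of the supremum of $\mathbb E\,\mathrm{Reg}(T)$ over instances satisfying the assumptions.

**Grouping the arms.** Given $b\in[K]$, split the arms into $G=\lceil K/b\rceil$ groups of size at most $b$, and put $m=bd_2$. Stack the parameters of group $g$ into $\beta^{(g)}\in\mathbb R^m$, padding with zeros. For an arm $i$ in group $g$, let $\bar z_{i,t}\in\mathbb R^m$ contain $z_{i,t}$ in that arm's slot and zeros elsewhere. Then

$$\mu_{i,t}=\langle x_{i,t},\theta^*\rangle+\langle\bar z_{i,t},\beta^{(g)}\rangle,\qquad\|\beta^{(g)}\|^2\le K.$$

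## 3 Algorithms and Analysis

Section 3.1 presents HyAudit and its guarantee. Section 3.2 gives the matching lower bound.

### 3.1 HyAudit

With $C_0$ the universal constant of Lemma 12, set

$$\iota=\lceil\log(1+KT^2)\rceil,\quad h=8m\iota,\quad k=\lceil5C_0h\iota\rceil,\quad\lambda=\frac1{KT},\quad\gamma=10\sqrt\iota .$$

Algorithm 1 passes the candidate arms through layers of increasing accuracy. Each layer either plays an arm about which it is uncertain or estimates the means of all candidates.

> **Algorithm 1: HyAudit($b$)**
>
> Create layers $\ell=1,\dots,\ell_{\max}=\lceil\frac12\log_2T\rceil$. Layer $\ell$ is an independent copy of Algorithm 2 with $\epsilon=2^{-\ell}$. In each round:
>
> 1. Set $\mathcal A=[K]$.
> 2. For $\ell=1,\dots,\ell_{\max}$, call layer $\ell$ on $\mathcal A$. If it plays, the round ends. Otherwise it returns $(\hat\mu_i)_{i\in\mathcal A}$, and $\mathcal A$ is replaced by $\{i\in\mathcal A:\hat\mu_i\ge\max_{j\in\mathcal A}\hat\mu_j-2\gamma2^{-\ell}\}$.
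> 3. If no layer played, play any arm of $\mathcal A$ and discard the reward.

A layer works in *epochs*. During an epoch it freezes an estimate $\hat\theta$ and a matrix $\mathbf\Sigma$ measuring its precision. Each group fits the remaining error by ridge regression in a random projection of dimension $k=\tilde O(m)$.

A projection this small can support only a limited amount of learning. The group therefore discards its regression after $h/\epsilon^2$ plays, and we call each such stretch a *run*. One random run per epoch is *audited*: its statistics are also kept without projection. Only audited data is used to update $\hat\theta$ and $\mathbf\Sigma$.

> **Algorithm 2: Layer($\epsilon$)**
>
> Set $\mathbf\Sigma=\mathbf I_{d_1}$ and $u=0$, and open an epoch.
>
> *To open an epoch:*
> - Draw $\mathbf\Pi\in\mathbb R^{k\times(d_1+m)}$ with independent uniform entries $\pm k^{-1/2}$. Independently draw $J$ uniformly from $[2G]$.
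> - Set the audit statistics $\mathbf H\in\mathbb R^{(d_1+m)\times(d_1+m)}$ and $\zeta\in\mathbb R^{d_1+m}$ to zero.
> - Start a run for each group $g$, by setting $\mathbf A_g=\mathbf I_k$ and $c_g=0$. The runs of an epoch are numbered $1,2,\dots$ in order of starting.
>
> During the epoch, write $\hat\theta=\mathbf\Sigma^{-1}u$ and $w_{i,t}=(\mathbf\Sigma^{-1/2}x_{i,t},\ \lambda^{-1/2}\bar z_{i,t})$.
>
> *When called on $\mathcal A$ in round $t$* (with $g$ denoting the group of arm $i$):
>
> 1. Compute the widths $s_i=\|\mathbf\Pi w_{i,t}\|_{\mathbf A_g^{-1}}$ for $i\in\mathcal A$.
> 2. If all $s_i\le\epsilon$, return $\hat\mu_i=\langle x_{i,t},\hat\theta\rangle+\langle\mathbf\Pi w_{i,t},\mathbf A_g^{-1}c_g\rangle$ for $i\in\mathcal A$.
> 3. Otherwise play the first $i$ with $s_i>\epsilon$. With $\alpha_t=\epsilon/s_i$ and $v=\alpha_tw_{i,t}$, update
> $$\mathbf A_g\gets\mathbf A_g+(\mathbf\Pi v)(\mathbf\Pi v)^\top,\qquad c_g\gets c_g+\alpha_t(r_t-\langle x_{i,t},\hat\theta\rangle)\,\mathbf\Pi v .$$
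> 4. If this run has number $J$, put $y=(x_{i,t},\bar z_{i,t})$ and update $\mathbf H\gets\mathbf H+yy^\top$ and $\zeta\gets\zeta+r_ty$.
> 5. If this run now has $h/\epsilon^2$ plays, declare it *complete*. If it is complete and fewer than $G$ runs of the epoch are complete, start a new run for group $g$.
> 6. If $G$ runs of the epoch are complete, make the following update and open a new epoch. Subscripts denote the $x$ and $\bar z$ blocks.
> $$\mathbf\Sigma\gets\mathbf\Sigma+\mathbf H_{xx}-\mathbf H_{xz}(\lambda\mathbf I+\mathbf H_{zz})^{-1}\mathbf H_{zx},\qquad u\gets u+\zeta_x-\mathbf H_{xz}(\lambda\mathbf I+\mathbf H_{zz})^{-1}\zeta_z .$$

Stored numbers are kept to $O(\log P)$ bits, as specified in Appendix A.3.

**Theorem 1 (Regret of HyAudit).** *There is a universal constant $C\ge1$ such that, for every $b\in[K]$, HyAudit($b$) uses at most $C(d_1^2+bKd_2^2)\log^6P$ bits and satisfies*

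$$\mathbb E\,\mathrm{Reg}(T)\le C\sqrt{\Big(\frac{d_1}{b}+d_2\Big)KT\log^3(KT)} .$$

The main idea is that a complete run has met more uncertainty than the $m$ parameters of its group can explain. It must therefore contain about $m$ dimensions of new information about $\theta^*$. The audited run is complete with probability $1/2$, so only $O(1+d_1/m)$ epochs occur on average.

The technical difficulty is that the samples in a run are selected using the very sketch that must represent them. Lemma 6 handles all selections at once. The proof is in Appendix A.

**Remark.** Each round uses standard matrix operations in dimensions polynomial in $K,d_1,d_2$ and $\log T$. The algorithm does not rely on the unlimited computation that the model permits.

### 3.2 Lower Bound and Minimax Regret

**Theorem 2 (Lower bound).** *There is a universal constant $c>0$ such that, if $S\ge Kd_2$ and $T\ge2Kd_1^3d_2^2$, then*

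$$\mathfrak R(T,S)\ge c\sqrt{\Big(d+\frac{K^2d_1d_2^2}{S}\Big)T}.$$

The construction attaches a random sign vector of shared features to each of the $Kd_2$ arm-specific coordinates. The arm-specific parameters cancel the contributions of these vectors exactly.

In each stage, one block of every sign vector is erased. The mean rewards then reproduce one unknown column of the erased block. A learner that remembers the block can identify the column quickly, while a learner that does not must learn $\Omega(Kd_2)$ signs afresh. Blocks of width about $S/(Kd_2)$ are too large to remember, so there can be about $Kd_1d_2/S$ stages. The proof is in Appendix B.

**Corollary 3 (Minimax regret).** *If $S\ge2C(d_1^2+Kd_2^2)\log^6P$ and $T\ge2Kd_1^3d_2^2$, then*

$$\mathfrak R(T,S)=\tilde\Theta\left(\sqrt{\Big(d_1+Kd_2+\frac{K^2d_1d_2^2}{S}\Big)T}\right).$$

*Proof.* Theorem 2 gives the lower bound. In Theorem 1, take $b=\min\{K,\lfloor S/(2CKd_2^2\log^6P)\rfloor\}\ge1$. The memory used is at most $S$, and $K/b\le1+4CK^2d_2^2\log^6P/S$. ∎

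## 4 Conclusion and Future Work

We determined, up to logarithms, the minimax regret of hybrid linear bandits at long horizons for every memory budget that accommodates the diagonal blocks. That much memory already gives $\sqrt T$ regret. Further memory reduces regret at the rate $S^{-1/2}$ until the unconstrained rate is reached.

Two extensions seem natural. One is to contexts that react to the learner, since they can probe the sketch. The other is to hierarchies with parameters shared within categories of arms, where each pair of levels has its own cross blocks.

## Appendix A: Regret Analysis of HyAudit

**Notations.** For a matrix $\mathbf F$ with columns $v_1,\dots,v_n$, let $\mathbf F_{<j}$ consist of its first $j-1$ columns. Define

$$D(\mathbf F)=\log\det(\mathbf I+\mathbf F\mathbf F^\top),\qquad Q(w;\mathbf F)=w^\top(\mathbf I+\mathbf F\mathbf F^\top)^{-1}w .$$

We use the standard identities

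$$Q(w;\mathbf F)=\min_a\big(\|w-\mathbf Fa\|^2+\|a\|^2\big),\qquad D(\mathbf F)=\sum_j\log\big(1+Q(v_j;\mathbf F_{<j})\big).\tag{1}$$

The minimum is attained at $a=\mathbf F^\top(\mathbf I+\mathbf F\mathbf F^\top)^{-1}w$.

The *matrix of a run* is the matrix $\mathbf F$ whose columns are the vectors $v$ used so far in Step 3 of that run. Thus $\mathbf A_g=\mathbf I+(\mathbf{\Pi F})(\mathbf{\Pi F})^\top$, and the choice of $\alpha_t\le1$ gives

$$Q(\mathbf\Pi v_j;\mathbf\Pi\mathbf F_{<j})=\epsilon^2\quad\text{for every }j.\tag{2}$$

We use exact arithmetic until Appendix A.3.

### A.1 Proof of Theorem 1

Draw the pairs $(\mathbf\Pi,J)$ for all layers and epochs in advance. Give each layer its own independent copy of the noise sequence, used whenever that layer plays. Neither change affects the law of the interaction. Let $\mathcal D_\ell$ be the $\sigma$-field generated by the pairs of layers $1,\dots,\ell$ and the noise of layers $1,\dots,\ell-1$.

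**Lemma 4.** *The calls to layer $\ell$ are determined by the pairs and noise of the earlier layers. Its plays, weights, runs, epochs and matrices are $\mathcal D_\ell$-measurable.*

*Proof.* No layer reads anything from a later layer, and the features are fixed. This proves the first claim. Rewards enter a layer's state only through $u$, $c_g$ and $\zeta$. These affect the estimates it returns, but none of the listed quantities. ∎

Call an epoch *good* if $\frac12\|v\|^2\le\|\mathbf\Pi v\|^2\le2\|v\|^2$ for every linear combination $v$ of at most $2h+2$ of the vectors $\{w_{i,t}:i\in[K],t\in[T]\}$. Here all $KT$ vectors are formed with that epoch's $\mathbf\Sigma$.

**Lemma 5.** *For each layer and each $e$, the probability that epoch $e$ is opened and is not good is at most $(KT)^{-4}$.*

*Proof.* Whether the epoch is opened, and its matrix $\mathbf\Sigma$, are independent of its $\mathbf\Pi$. Given these, there are at most $(KT)^{2h+2}$ subspaces to check. Apply Lemma 12 to each with $p=2h+2$ and $\xi=(2h+6)\log(KT)$, noting that $p+\xi\le5h\iota$. A union bound finishes the proof. ∎

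A run can have far more than $2h+2$ columns. The next lemma, proved in Appendix A.2, extends the comparison to all their combinations.

**Lemma 6.** *Let $\mathbf F$ and $\mathbf F'$ have the same number of columns, and suppose $D(\mathbf F)\le h$. Suppose also that $\|w'-\mathbf F'a\|^2\le2\|w-\mathbf Fa\|^2$ whenever $a$ has at most $2h+1$ nonzero entries. Then, for every $a$,*

$$\|w'-\mathbf F'a\|^2+\|a\|^2\le3\big(\|w-\mathbf Fa\|^2+\|a\|^2\big).$$

**Lemma 7 (Accuracy).** *With probability at least $1-2/T$, every estimate returned by every layer satisfies $|\hat\mu_i-\mu_{i,t}|\le7\sqrt\iota\,\epsilon$, where $\epsilon$ is that layer's parameter.*

*Proof.* Fix $(\ell,t,i)$ and condition on $\mathcal D_\ell$. Suppose that layer $\ell$ returns $\hat\mu_i$ in round $t$, during a good epoch. Let $g$ be the group of $i$, and let $\mathbf F$ be the matrix of its current run. Put

$$w=w_{i,t},\qquad a=(\mathbf{\Pi F})^\top\mathbf A_g^{-1}\mathbf\Pi w,\qquad\rho=w-\mathbf Fa=(\rho_x,\rho_z).$$

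The run has fewer than $h/\epsilon^2$ columns, so (1) and (2) give $D(\mathbf{\Pi F})\le h$. Apply Lemma 6 with $(\mathbf\Pi w,\mathbf{\Pi F})$ as the unprimed pair and $(w,\mathbf F)$ as the primed pair. This gives

$$\|\rho\|^2+\|a\|^2\le3s_i^2\le3\epsilon^2.\tag{3}$$

Let $\psi=(\mathbf\Sigma^{1/2}(\theta^*-\hat\theta),\ \sqrt\lambda\,\beta^{(g)})$. Every arm $j$ of the group satisfies $\mu_{j,s}=\langle x_{j,s},\hat\theta\rangle+\langle w_{j,s},\psi\rangle$ in every round $s$. Indexing the entries of $a$ by the rounds of the run, we obtain

$$\hat\mu_i-\mu_{i,t}=\langle\mathbf\Sigma^{1/2}\rho_x,\hat\theta-\theta^*\rangle-\sqrt\lambda\,\langle\rho_z,\beta^{(g)}\rangle+\sum_sa_s\alpha_s\eta_s.\tag{4}$$

To handle the first term, consider one ridge regression on the audited data of all earlier epochs. Give it a common parameter $\theta$ and a separate $m$-dimensional parameter for each audited run. Let $\mathbf X$ be its data matrix, $\mathbf R=\mathrm{diag}(\mathbf I,\lambda\mathbf I,\dots,\lambda\mathbf I)$ its regularizer, and $\mathbf N=\mathbf R+\mathbf X^\top\mathbf X$. Its true parameter $\varphi$ satisfies $\|\varphi\|_{\mathbf R}^2\le1+T\lambda K=2$.

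Step 6 is block elimination for this regression. Hence $\hat\theta$ is the first block of its solution, and $\mathbf\Sigma^{-1}$ is the top-left block of $\mathbf N^{-1}$. For $y=(\mathbf\Sigma^{1/2}\rho_x,0)$ we therefore have $\|y\|_{\mathbf N^{-1}}=\|\rho_x\|$. The first term of (4) equals

$$\langle\mathbf X\mathbf N^{-1}y,\eta\rangle-y^\top\mathbf N^{-1}\mathbf R\varphi,$$

where $\eta$ is the noise vector of the audited rounds. Since $\mathbf X^\top\mathbf X\preceq\mathbf N$ and $\mathbf R\preceq\mathbf N$,

$$\|\mathbf X\mathbf N^{-1}y\|\le\|\rho_x\|,\qquad|y^\top\mathbf N^{-1}\mathbf R\varphi|\le\sqrt2\,\|\rho_x\|.$$

By Lemma 4, expression (4) is conditionally a constant plus a fixed linear combination of the layer's noise variables. By (3), the constant has magnitude at most $\sqrt2\|\rho_x\|+\|\rho_z\|\le3\epsilon$. The earlier audits and the current run use disjoint rounds, so the squared coefficients sum to at most $\|\rho_x\|^2+\|a\|^2\le3\epsilon^2$. The error thus exceeds $(3+\sqrt{12\iota})\epsilon\le7\sqrt\iota\,\epsilon$ with probability at most $2e^{-2\iota}$.

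A union bound over at most $KT^2$ triples costs at most $1/T$. At most $T^2$ epochs are used across all layers, so by Lemma 5 they are all good except with probability at most $1/T$. ∎

**Lemma 8 (Progress).** *If a good epoch finishes and its audited run is complete, then Step 6 increases $\log\det\mathbf\Sigma$ by at least $m\iota$.*

*Proof.* Let $\mathbf F$ be the matrix of the audited run. We first show that $D(\mathbf F)\ge4h/13$. This is immediate if $D(\mathbf F)>h$.

Otherwise every $\mathbf F_{<j}$ has $D(\mathbf F_{<j})\le h$. Apply Lemma 6 in the other direction, with $(v_j,\mathbf F_{<j})$ unprimed and its image under $\mathbf\Pi$ primed. Minimizing over $a$ and using (2) gives $Q(v_j;\mathbf F_{<j})\ge\epsilon^2/3$. Since $\epsilon\le1/2$,

$$D(\mathbf F)\ge\frac h{\epsilon^2}\log\Big(1+\frac{\epsilon^2}3\Big)\ge\frac{4h}{13}.$$

Let $\mathbf\Lambda=\mathrm{diag}(\mathbf\Sigma,\lambda\mathbf I_m)$, and let $\mathbf\Sigma'$ be the matrix after Step 6. Because all weights are at most $1$,

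$$\frac h4\le D(\mathbf F)\le\log\frac{\det(\mathbf\Lambda+\mathbf H)}{\det\mathbf\Lambda}=\log\frac{\det\mathbf\Sigma'}{\det\mathbf\Sigma}+\log\det(\mathbf I_m+\mathbf H_{zz}/\lambda).\tag{5}$$

The equality is the Schur determinant formula. The last term is at most $m\log(1+KT^2)\le m\iota$, and $h/4=2m\iota$. ∎

**Lemma 9 (Number of plays).** *The number $N_\ell$ of plays made by layer $\ell$ satisfies $\mathbb EN_\ell\le32\,G(d_1+m)\,\iota\,4^\ell$.*

*Proof.* Step 6 adds a positive semidefinite matrix bounded above by $\mathbf H_{xx}$. Thus $\log\det\mathbf\Sigma$ is nondecreasing and lies in $[0,d_1\iota]$. At most $d_1/m$ epochs can therefore satisfy the hypothesis of Lemma 8.

The index $J$ of an epoch has no effect on the plays during that epoch. It is independent of whether the epoch finishes, whether it is good, and which of its runs are complete. A finished epoch has exactly $G$ complete runs, all numbered below $2G$. Hence, given that an epoch is good and finishes, its audited run is complete with probability $1/2$.

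It follows that the expected number of good finished epochs is at most $2d_1/m$. By Lemma 5, the expected number of other finished epochs is at most $1$. At most one epoch is unfinished. Each epoch contains at most $2Gh4^\ell=16Gm\iota4^\ell$ plays, which gives the claim. ∎

**Regret bound.** On the event of Lemma 7, an optimal arm is never eliminated, and every arm surviving layer $\ell$ has gap at most $4\gamma2^{-\ell}$. A play by layer $\ell$ therefore costs at most $8\gamma2^{-\ell}$. This also holds for $\ell=1$, since all gaps are at most $4$. A round in which no layer plays costs at most $4\gamma/\sqrt T$. Hence

$$\mathbb E\,\mathrm{Reg}(T)\le8+4\gamma\sqrt T+8\gamma\sum_\ell2^{-\ell}\,\mathbb EN_\ell .$$

By Cauchy–Schwarz, $\sum_\ell N_\ell\le T$ and Lemma 9,

$$\sum_\ell2^{-\ell}\,\mathbb EN_\ell\le\Big(T\sum_\ell4^{-\ell}\,\mathbb EN_\ell\Big)^{1/2}\le\sqrt{32\,\ell_{\max}\,G(d_1+m)\,\iota\,T}.$$

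Finally, $G(d_1+m)\le2K(d_1/b+d_2)$. This proves the regret bound in exact arithmetic. Appendix A.3 completes the proof.

### A.2 Supporting Lemmas for A.1

**Lemma 10 (Sparse rounding).** *Suppose $D(\mathbf F)\le h$. For every $a$, there is a random vector $a'$ with at most $2h+1$ nonzero entries such that*

$$\mathbb Ea'=a,\qquad\mathbb E\|\mathbf F(a'-a)\|^2\le\|a\|^2.$$

*Proof.* For a set $\mathcal I$ of column indices, let $\pi(\mathcal I)=\det(\mathbf F_{\mathcal I}^\top\mathbf F_{\mathcal I})$, with $\pi(\emptyset)=1$. Let $\delta_j(\mathcal I)$ be the distance from $v_j$ to the span of those columns. For $j\notin\mathcal I$, we have $\pi(\mathcal I)\delta_j(\mathcal I)^2=\pi(\mathcal I\cup\{j\})$. If $\mathcal I$ is drawn with probability proportional to $\pi(\mathcal I)$, summing this identity gives

$$\mathbb E\sum_j\delta_j(\mathcal I)^2=\mathbb E|\mathcal I|.$$

Also, $\sum_{\mathcal I}y^{|\mathcal I|}\pi(\mathcal I)=\det(\mathbf I+y\mathbf F^\top\mathbf F)$. Let $\nu_j$ be the eigenvalues of $\mathbf F^\top\mathbf F$. Differentiating the logarithm at $y=1$ gives

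$$\mathbb E|\mathcal I|=\sum_j\frac{\nu_j}{1+\nu_j}\le\sum_j\log(1+\nu_j)\le h.$$

We may therefore fix $\mathcal I$ with $|\mathcal I|+\sum_j\delta_j^2\le2h$. For each $j$, choose $p_j$ supported on $\mathcal I$ with $\|\mathbf F(e_j-p_j)\|=\delta_j$.

The case $a=0$ is trivial. Otherwise put $N=\lfloor\sum_j\delta_j^2\rfloor+1$, draw $j_1,\dots,j_N$ independently with probabilities $a_j^2/\|a\|^2$, and set

$$a'=\sum_ja_jp_j+\frac1N\sum_{r=1}^N\frac{\|a\|^2}{a_{j_r}}(e_{j_r}-p_{j_r}).$$

Then $\mathbb Ea'=a$, and $a'$ has at most $|\mathcal I|+N\le2h+1$ nonzero entries. By independence,

$$\mathbb E\|\mathbf F(a'-a)\|^2\le\frac{\|a\|^2}N\sum_j\delta_j^2\le\|a\|^2.\qquad∎$$

**Proof of Lemma 6.** Take $a'$ from Lemma 10. Jensen's inequality, the hypothesis and unbiasedness give

$$\|w'-\mathbf F'a\|^2\le\mathbb E\|w'-\mathbf F'a'\|^2\le2\,\mathbb E\|w-\mathbf Fa'\|^2\le2\|w-\mathbf Fa\|^2+2\|a\|^2.\qquad∎$$

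### A.3 Finite Precision and Memory

After each update, round the entries of $\mathbf\Sigma,u,\mathbf A_g,c_g,\mathbf H,\zeta$ to multiples of $\tau=P^{-C_1}$, where $C_1$ is a large universal constant. If some $|r_t|$ exceeds $P$, stop updating and play arm $1$ thereafter. This has probability at most $2Te^{-(P-2)^2/2}\le1/T$, so it adds $O(1)$ to the expected regret. We analyze the process without this stopping rule. Lemmas 4 and 5 hold unchanged.

**Size of the errors.** Define the *exact counterpart* of each stored array by making its updates without rounding. In these updates, use the arms, weights, vectors $w_{i,t}$ and residuals $r_t-\langle x_{i,t},\hat\theta\rangle$ that the rounded algorithm actually used.

The arrays $\mathbf A_g,c_g,\mathbf H,\zeta$ are within $T\tau$ of their counterparts in every entry. The pair $(\mathbf\Sigma,u)$ accumulates at most $T$ increments, each a function of $(\mathbf H,\zeta)$ alone, so its errors add without compounding.

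While rewards are bounded by $P$, all dimensions and entries are $P^{O(1)}$. Every exact matrix that is inverted is at least $P^{-1}\mathbf I$. All errors are therefore at most $P^{O(1)}\tau$. Put $\kappa=1+1/(50T)$. For large enough $C_1$:

- The stored $\mathbf A_g$ and $\mathbf\Sigma$ lie between $\kappa^{-1}$ and $\kappa$ times their counterparts in the semidefinite order, regardless of the rewards.
- While rewards are bounded by $P$, the computed values of $\mathbf\Sigma^{-1}u$ and $\langle\mathbf\Pi w,\mathbf A_g^{-1}c_g\rangle$ are within $P^{-2}$ of their counterparts.

**Effect on Lemma 7.** Identity (2) now holds within a factor $\kappa$. At a prediction, the run has $j\le\min\{h/\epsilon^2-1,T\}$ columns, so $D(\mathbf{\Pi F})\le j\kappa\epsilon^2\le h$ still holds. The bound $3\epsilon^2$ in (3) becomes $3\kappa\epsilon^2$, and $\|y\|_{\mathbf N^{-1}}\le\sqrt\kappa\,\|\rho_x\|$. Since $\|y\|\le\sqrt{\kappa(1+T)}\,\|\rho_x\|$, the two additive errors change (4) by at most $\epsilon$ in total. The accuracy is thus $(7\kappa\sqrt\iota+1)\epsilon\le\gamma\epsilon$, which is all the regret bound uses.

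**Effect on Lemma 8.** We now get $D(\mathbf F)\ge4h/(13\kappa)$. Because $\log(1+\kappa x)\le\kappa\log(1+x)$ for $x\ge0$, the exact log-determinant ratio in (5) is at least $D(\mathbf F)/\kappa\ge h/4$. Lemmas 8 and 9 follow as before, using the exact counterpart of $\mathbf\Sigma$.

**Memory.** A layer stores $O((d_1+m)^2+Gk^2)$ numbers, including $\mathbf\Pi$ and the counters, each with $O(\log P)$ bits. There are $O(\log T)$ layers, $k=O(m\iota^2)$, and $Gm^2\le2bKd_2^2$. The total is $O((d_1^2+bKd_2^2)\log^6P)$ bits. This completes the proof of Theorem 1. ∎

## Appendix B: Analysis of the Lower Bound

We use standard Gaussian noise and draw the instance at random before play. A lower bound on the average regret then holds for some fixed instance. Mutual information, denoted $I$, is measured in nats.

A *stage* consists of $q$ consecutive stretches of $n$ rounds. In stretch $p$, one predetermined arm has mean $\Delta s_p$ and all other arms have mean $0$. Here $s$ is uniform on $\{\pm1\}^q$ and $\Delta=1/\sqrt{8n}$.

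**Lemma 11.** *Let $Y$ determine the learner's random string, its state at the start of a stage, and all features in the stage. Suppose the stage's noise is independent of $(s,Y)$ and $I(s;Y)\le q/16$. Then the expected regret in the stage is at least $qn\Delta/4$.*

*Proof.* We may generate a reward for every arm in every round, with independent noise, and reveal only the chosen one. Let $O$ be the table of these rewards for the stage. Given $(s,Y)$, its law has relative entropy $qn\Delta^2/2=q/16$ from the standard Gaussian. Thus $I(s;O\mid Y)\le q/16$. Since the signs are independent,

$$\sum_pI(s_p;Y,O)\le I(s;Y,O)\le q/8.$$

By Pinsker's inequality, any guess of $s_p$ from $(Y,O)$ is wrong with probability at least $\frac12\big(1-\sqrt{2I(s_p;Y,O)}\big)$. By concavity of the square root, these bounds average to at least $1/4$.

Each action in stretch $p$ is such a guess, where playing the distinguished arm means guessing $+1$. A wrong guess costs $\Delta$. ∎

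### B.1 Proof of Theorem 2

Suppose an instance has $L$ stages satisfying Lemma 11, with $qL\le T$ and $n=\lfloor T/(qL)\rfloor$. Fill any remaining rounds with zero features. Since $n\ge T/(2qL)$,

$$\Delta^2\le\frac{qL}{4T},\qquad\mathbb E\,\mathrm{Reg}(T)\ge\frac{Lqn\Delta}4\ge\frac{\sqrt{qLT}}{16}.\tag{6}$$

**The unconstrained term.** Take $L=1$ and $q=d$, and let the $d$ parameter coordinates be $\Delta s_1,\dots,\Delta s_d$. In stretch $p$, the feature multiplying coordinate $p$ equals $1$ and all other features vanish. Use arm $1$ when the coordinate is shared.

The assumption on $T$ gives $d\le T$ and $\Delta^2\max\{d_1,d_2\}\le1$, so the instance is admissible. The features are deterministic, so $I(s;Y)=0$. By (6),

$$\mathfrak R(T,S)\ge\sqrt{dT}/16.\tag{7}$$

**The memory term.** Put

$$q=Kd_2,\qquad\omega=\lceil12S/q\rceil\le13S/q,\qquad L=\lfloor d_1/\omega\rfloor.$$

If $L=0$, then $q^2d_1/S\le13q$, and (7) suffices. Assume $L\ge1$, so that $L\ge d_1/(2\omega)\ge qd_1/(26S)$.

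*Construction.* Identify $p\in[q]$ with a pair $(i,a)\in[K]\times[d_2]$. Independently for each $l\in[L]$, draw a uniform matrix $\mathbf\Gamma^l\in\{\pm1\}^{q\times\omega}$ and an independent uniform index $j_l\in[\omega]$. Write $\Gamma_p^l$ for row $p$ of $\mathbf\Gamma^l$, and $s^l$ for its column $j_l$.

Divide the first $L\omega$ shared coordinates into $L$ blocks of width $\omega$, and leave the rest zero. Set

$$\theta^*=-\Delta\sqrt{d_1}\,(e_{j_1},\dots,e_{j_L}),\qquad(\beta_i^*)_a=\Delta\sum_{l=1}^Ls_p^l.$$

In stretch $p=(i,a)$ of stage $l$, give arm $i$ the features

$$x=\frac1{\sqrt{d_1}}\big(\Gamma_p^1,\dots,\Gamma_p^{l-1},\,0,\,\Gamma_p^{l+1},\dots,\Gamma_p^L\big),\qquad z=e_a.$$

Give all other arms zero features. The mean of arm $i$ is

$$-\Delta\sum_{l'\ne l}s_p^{l'}+\Delta\sum_{l'}s_p^{l'}=\Delta s_p^l.$$

*Admissibility.* The features have norm at most $1$, and $qL\le T$. Moreover, $\|\theta^*\|^2=\Delta^2d_1L$ and $\|\beta_i^*\|^2\le\Delta^2d_2L^2$. By (6) and $L\le d_1$, both are at most $Kd_1^3d_2^2/T\le1$.

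*Information at the start of a stage.* Fix $l$, and let $\sigma$ be the learner's state when stage $l$ begins. Let $Z$ consist of its random string and the matrices $(\mathbf\Gamma^{l'})_{l'\ne l}$. Then $Z$ determines the features of the stage, so we may take $Y=(Z,\sigma)$.

No feature or reward in an earlier stage involves $j_l$. Hence $j_l$ is independent of $(\mathbf\Gamma^l,Z,\sigma)$. Also, $s^l$ is independent of $(Z,j_l)$, and the columns of $\mathbf\Gamma^l$ are independent given $Z$. Therefore

$$I(s^l;Y)\le I(s^l;\sigma\mid Z,j_l)=\frac1\omega\sum_{j=1}^\omega I(\mathbf\Gamma^le_j;\sigma\mid Z)\le\frac{I(\mathbf\Gamma^l;\sigma\mid Z)}\omega\le\frac{S\log2}\omega\le\frac q{16}.$$

Every stage thus satisfies Lemma 11, and (6) gives

$$\mathfrak R(T,S)\ge\frac1{16}\sqrt{\frac{K^2d_1d_2^2\,T}{26S}}.$$

Together with (7), this proves Theorem 2. ∎

## Appendix C: Concentration of Random Matrices

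**Lemma 12** (a consequence of Vershynin, 2018, Theorem 4.6.1). *There is a universal constant $C_0$ with the following property. Let $\mathbf\Pi$ have $k$ rows and independent uniform entries $\pm k^{-1/2}$. Let $E$ be a fixed subspace of dimension at most $p$, and let $\xi\ge1$. If $k\ge C_0(p+\xi)$, then with probability at least $1-e^{-\xi}$,*

$$\tfrac12\|v\|^2\le\|\mathbf\Pi v\|^2\le2\|v\|^2\quad\text{for all }v\in E.$$
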